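# Dynkin games beyond Mokobodzki's hypothesis: rough reflection and a sum rule for optimal switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Add a surcharge $\varepsilon$ to every switch in the two-mode switching problem attached to a finite horizon Dynkin game, and let $\Phi(\varepsilon)$ be the resulting profit. Mokobodzki's hypothesis says that $\Phi(0)<\infty$. This paper uses the curve $\Phi$ to solve the game when that hypothesis fails.

For càdlàg barriers with integrable suprema, the doubly reflected backward equation with zero driver has a solution, unique in a natural class, whenever $\int_0^1\sqrt{\Phi(\varepsilon)/\varepsilon}\,d\varepsilon<\infty$. The reflecting process may have infinite variation, and the test is sharp among regular growth rates. For $1<p<2$, finiteness of $\int_0^\infty\varepsilon^{p-2}\Phi(\varepsilon)\,d\varepsilon$ is necessary and sufficient for a solution whose reflecting process has integrable rainflow $p$-variation, a slight strengthening of $p$-variation.

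At the critical exponent $p=2$ there is an exact identity for square-integrable data driven by a stationary reversible Markov process: areas under the long-run profit curve are differences of minimal Dirichlet energies. For entry and exit with a centred profit rate, the total area is one eighth of the asymptotic variance.

Finally, for continuous $f$ and $1<p<2$, a function $f(B)$ of one-dimensional Brownian motion is a local martingale plus a process of finite rainflow $p$-variation if and only if $f\in W^{2/p,p}_{\rm loc}$.

**MSC2020 Classification:** 91A55, 60G40, 93E20, 60H10, 60J46.

**Key words:** Dynkin games, optimal switching, Mokobodzki's hypothesis, Dirichlet forms, $p$-variation.

## 1 Introduction

The value of a zero-sum Dynkin game is the difference of the two values of a two-mode optimal switching problem [10, 12]. Martyr [20] used this connection to construct saddle points. He also showed that the switching values supply the supermartingales in *Mokobodzki's hypothesis*, and that they solve the associated doubly reflected backward stochastic differential equation (DRBSDE) [5, 21].

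This method needs the switching values to be finite, and they are infinite as soon as no quasimartingale lies between the barriers. The game then still has a value, but the value need not be a semimartingale. Existing work either separates the barriers strictly [11, 23] or decomposes the value on suitable random intervals [14, 15]. It does not say when the value has a martingale part on the whole horizon, or how rough the remainder is.

We address both questions through the switching problem itself. Charge an extra $\varepsilon$ for each switch, and let $\Phi(\varepsilon)$ be the profit. The behaviour of this *profit curve* near zero takes the place of Mokobodzki's hypothesis. For càdlàg barriers with integrable suprema we prove the following.

1. If $\int_0^1\sqrt{\Phi(\varepsilon)/\varepsilon}\,d\varepsilon<\infty$, the DRBSDE with zero driver is solvable and the value is a Dirichlet process (Theorem 4.5). No weaker regular growth condition suffices (Proposition 4.7).
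2. For $1<p<2$, the integral $\int_0^\infty\varepsilon^{p-2}\Phi(\varepsilon)\,d\varepsilon$ is comparable to the expected rainflow $p$-variation of the reflecting process (Theorem 4.6). The classical theory corresponds to $p=1$.
3. The comparison fails at $p=2$ in general. For stationary reversible Markov models with square-integrable data it is replaced by an exact sum rule (Theorem 5.3). For example, let a plant earn a centred profit rate $\psi(X_t)$ while open, and let $r(\varepsilon)$ be its optimal long-run profit rate when opening and closing each cost $\varepsilon$. Then, on any state space,
$$\int_0^\infty r(\varepsilon)\,d\varepsilon=\frac18\lim_{T\to\infty}\frac1T\,\mathsf E\Big(\int_0^T\psi(X_t)\,dt\Big)^2 .$$
Among irreducible finite Markov chains, the corresponding rule for trading characterises reversibility (Proposition 5.5).
4. For a conservative regular Dirichlet form with a probability reference measure and $1<p<2$, the profit curve determines which zero-energy functionals in Fukushima's decomposition have integrable rainflow $p$-variation (Theorem 6.1). For continuous functions of one-dimensional Brownian motion the exact condition is $f\in W^{2/p,p}_{\rm loc}$ (Theorem 6.2). These results extend the semimartingale criteria of [8] and [4].

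Section 2 sets up the game and the switching problem, and Section 3 fixes notation and assumptions. Section 4 treats general filtrations. Section 5 studies the dependence on the time horizon and proves the sum rule. Section 6 gives the applications to functions of Markov processes.

## 2 Preliminaries

### 2.1 The Dynkin game

Let $(\Omega,\mathcal F,(\mathcal F_t),\mathsf P)$ satisfy the usual conditions and fix $T\in(0,\infty)$. The data are adapted barriers $L\le U$ and a terminal payoff $\xi$. For stopping times $\sigma,\tau$ with values in $[t,T]$, put
$$D_t(\sigma,\tau)=\mathsf E\big[U_\sigma\mathbf 1_{\{\sigma\le\tau,\ \sigma<T\}}+L_\tau\mathbf 1_{\{\tau<\sigma\}}+\xi\mathbf 1_{\{\sigma=\tau=T\}}\bigm|\mathcal F_t\big].$$
The game has value $V_t$ if
$$\operatorname*{ess\,inf}_\sigma\operatorname*{ess\,sup}_\tau D_t(\sigma,\tau)=V_t=\operatorname*{ess\,sup}_\tau\operatorname*{ess\,inf}_\sigma D_t(\sigma,\tau).$$

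The game in [20] has a running payoff $\psi$, exit costs $\gamma_\pm$ and a terminal payoff $\Gamma$. It takes the present form with $\Psi_t=\int_0^t\psi(s)\,ds$, $L=\Psi-\gamma_+$, $U=\Psi+\gamma_-$ and $\xi=\Psi_T+\Gamma$.

**Definition 2.1.** A *solution of the DRBSDE* is a triple $(V,M,K)$ of càdlàg adapted processes, with $M$ a local martingale, $K$ predictable and $K_0=0$, such that almost surely:

1. $V=M-K$, $V_T=\xi$ and $L\le V\le U$.
2. Whenever $s<t$ and $\inf_{[s,t)}(V-L)>0$, we have $K_t\le K_s$.
3. Whenever $s<t$ and $\inf_{[s,t)}(U-V)>0$, we have $K_t\ge K_s$.

Conditions 2 and 3 are the usual minimality conditions, written so that the *reflecting process* $K$ need not have finite variation.

### 2.2 Two-mode optimal switching with a surcharge

A *control* consists of an initial mode $i\in\{0,1\}$ and stopping times $0\le\tau_1\le\dots\le\tau_n\le T$, where $n$ is deterministic. The mode changes at each $\tau_k<T$. Let $\chi$ be the left-continuous mode indicator. For $\varepsilon\ge0$ set
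$$y^i(\varepsilon)=\sup\mathsf E\Big[\xi\chi_T-\sum_{0\to1}(U_{\tau_k}+\varepsilon)+\sum_{1\to0}(L_{\tau_k}-\varepsilon)\Big].$$
The supremum is over controls starting in mode $i$, and each sum is over switches of the indicated type. For $\varepsilon=0$, integration by parts turns this reward into the one in [20].

**Definition 2.2.** The *profit curve* is $\Phi(\varepsilon)=y^0(\varepsilon)+y^1(\varepsilon)-\mathsf E\xi\in[0,\infty]$.

Thus $\Phi$ is the advantage of switching over never switching, summed over the two initial modes. It is nonincreasing. For any process $S$, summation by parts gives
$$S_T\chi_T-\sum_{0\to1}S_{\tau_k}+\sum_{1\to0}S_{\tau_k}=iS_0+\int_0^T\chi\,dS. \tag{2.1}$$

## 3 Notation and assumptions

### 3.1 Notation

For a càdlàg path $x$ and $c\ge0$, the *truncated variation* [19] is
$$\mathrm{TV}^c(x)=\sup_{t_0<\dots<t_n}\sum_k\big(|x_{t_k}-x_{t_{k-1}}|-c\big)^+ .$$
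In particular $\mathrm{TV}^0=\mathrm{Var}$, the total variation. For $p>1$ define the *rainflow $p$-variation*
$$\mathsf R_p(x)=p(p-1)\int_0^\infty c^{p-2}\,\mathrm{TV}^c(x)\,dc .$$
This is essentially the tree functional of Picard [22].

Write $\mathsf v_p(x)=\sup\sum_k|x_{t_k}-x_{t_{k-1}}|^p$ for the ordinary $p$-variation. Write $\mathsf Q_\pi(x)$ for the sum of squared increments along a partition $\pi$, and $[y]_c=(y\wedge c)\vee(-c)$. Localising sequences on $[0,T]$ are stationary, that is, almost surely eventually equal to $T$.

**Lemma 3.1.**

1. $\mathrm{TV}^{c+c'}(x+x')\le \mathrm{TV}^c(x)+\mathrm{TV}^{c'}(x')$, and $\mathrm{TV}^{2c}(x)=0$ if $|x|\le c$.
2. $\mathsf v_p(x)\le\mathsf R_p(x)$. If $\mathsf v_q(x)<\infty$ for some $q\in[1,p)$, then $\mathsf R_p(x)<\infty$.
3. A square-integrable martingale $N$ satisfies $\mathsf E\,\mathrm{TV}^c(N)\le 2\,\mathsf EN_T^2/c$.

*Proof.* Part 1 is immediate.

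The first claim in part 2 follows from $p(p-1)\int_0^\infty c^{p-2}(y-c)^+dc=y^p$. For the second, $\mathrm{TV}^c(x)\le c^{1-q}\mathsf v_q(x)$, and $\mathrm{TV}^c(x)=0$ for large $c$.

Part 3 is a stopping argument in the style of Lépingle [18]. Sample $N$ each time it has moved by at least $c/2$ since the previous sample. The resulting step process stays within $c/2$ of $N$. Its variation is at most $2/c$ times the sum of its squared jumps, and that sum has mean at most $\mathsf EN_T^2$. Now apply part 1. ∎

### 3.2 Assumptions

**Assumption 3.2.** The barriers $L\le U$ are adapted and càdlàg, with $\mathsf E\sup_{t\le T}(|L_t|+|U_t|)<\infty$. The payoff $\xi$ is $\mathcal F_T$-measurable and $L_T\le\xi\le U_T$.

This assumption is in force throughout. The barriers may touch or coincide.

**Remark 3.3.** Strict separation of the barriers does not make $\Phi(0)$ finite. An example is $L_t=\sin(\nu t)$ and $U=L+1$, where $\nu>0$ is $\mathcal F_0$-measurable with infinite mean; compare [23, Example 3.1]. Finiteness of the switching values should therefore be read as a hypothesis in [20]. We do not assume it.

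## 4 Solving the DRBSDE via the profit curve

### 4.1 The games with a surcharge

We begin with the standard verification argument.

**Lemma 4.1.** *If $(V,M,K)$ solves the DRBSDE, then $V$ is the value of the game.*

*Proof.* Fix $t$ and $\delta>0$, and let $\tau_\delta=\inf\{s\ge t:V_s\le L_s+\delta\}\wedge T$. By Definition 2.1, $K$ is nonincreasing on $[t,\tau_\delta]$. On this interval $V$ is a local submartingale with integrable supremum, hence a submartingale. For every $\sigma$,
$$V_t\le\mathsf E[V_{\sigma\wedge\tau_\delta}\mid\mathcal F_t]\le D_t(\sigma,\tau_\delta)+\delta .$$
Symmetrically, $\sigma_\delta=\inf\{s\ge t:V_s\ge U_s-\delta\}\wedge T$ satisfies $V_t\ge D_t(\sigma_\delta,\tau)-\delta$ for every $\tau$. Let $\delta\downarrow0$. ∎

The barriers $L-\varepsilon$ and $U+\varepsilon$ are strictly separated, as are their left limits. The following result is therefore a special case of [23, Theorem 3.1].

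**Proposition 4.2.** *For each $\varepsilon>0$ there is a càdlàg process $V^\varepsilon=M^\varepsilon-K^\varepsilon$ with $V_T^\varepsilon=\xi$ and $L-\varepsilon\le V^\varepsilon\le U+\varepsilon$. Here $M^\varepsilon$ is a local martingale and $K^\varepsilon=A^+-A^-$, where $A^\pm$ are finite, predictable, increasing and null at zero, and*
$$\int_0^T(V^\varepsilon_{t-}-L_{t-}+\varepsilon)\,dA^+_t=\int_0^T(U_{t-}+\varepsilon-V^\varepsilon_{t-})\,dA^-_t=0 .$$

By Lemma 4.1, $V^\varepsilon$ is the value of the game with the widened barriers. Comparing payoffs gives
$$|V^\varepsilon-V^{\varepsilon'}|\le|\varepsilon-\varepsilon'|. \tag{4.1}$$
Hence $V^\varepsilon$ converges uniformly, as $\varepsilon\downarrow0$, to a càdlàg process $V$ between $L$ and $U$. The same comparison shows that $V$ is the value of the original game.

**Proposition 4.3.** *Let $\varepsilon>0$.*

1. *$\Phi(\varepsilon)=\mathsf E\,\mathrm{Var}(K^\varepsilon)$, where both sides may be infinite.*
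2. *Let $S$ be adapted and càdlàg with $L\le S\le U$ and $S_T=\xi$, and let $N$ be a martingale. Then $\Phi(\varepsilon)\le2\,\mathsf E\,\mathrm{TV}^\varepsilon(N-S)$.*

*Proof.* 1. The measures $dA^\pm$ are mutually singular, so $\mathrm{Var}(K^\varepsilon)=A_T^++A_T^-$. Suppose this is integrable. Then $M^\varepsilon$ is a martingale, and (2.1) with $S=V^\varepsilon$ gives $y^i(\varepsilon)\le i\,\mathsf EV_0^\varepsilon+\mathsf EA^-_T$. Since $\mathsf EV^\varepsilon_0-\mathsf E\xi=\mathsf E[A^+_T-A^-_T]$, we obtain $\Phi(\varepsilon)\le\mathsf E\,\mathrm{Var}(K^\varepsilon)$.

For the reverse inequality take $0<\delta\le\varepsilon/2$. Consider the rule that enters mode 1 as soon as $V^\varepsilon\ge U+\varepsilon-\delta$, and enters mode 0 as soon as $V^\varepsilon\le L-\varepsilon+\delta$. Between consecutive switches the càdlàg process $V^\varepsilon-U$ crosses $[-\varepsilon/2,\varepsilon/2]$.

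Choose a localising sequence, independent of $\delta$, such that for each member $\rho$ both $A^\pm_\rho$ and the number of crossings before $\rho$ are bounded. Follow the rule strictly before $\rho$ and make no later switch. This is a control with at most $n$ switches, where $n$ does not depend on $\delta$.

Each switch takes place at a price within $\delta$ of $V^\varepsilon$. On $(0,\rho]$ the minimality conditions give $\chi=1$ almost everywhere for $dA^-$, and $\chi=0$ almost everywhere for $dA^+$. The process $M^\varepsilon$ stopped at $\rho$ is a martingale. Hence (2.1) gives
$$y^i(\varepsilon)\ge i\,\mathsf EV^\varepsilon_0+\mathsf EA^-_\rho-\mathsf E|\xi-V^\varepsilon_\rho|-n\delta .$$
Let $\delta\downarrow0$, add the two inequalities, and use $\mathsf EV^\varepsilon_0=\mathsf E[V^\varepsilon_\rho+A^+_\rho-A^-_\rho]$. This yields
$$\Phi(\varepsilon)\ge\mathsf E[A^+_\rho+A^-_\rho]-3\,\mathsf E|\xi-V^\varepsilon_\rho| .$$
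Now let $\rho\uparrow T$.

2. By (2.1), a control starting in mode 0 earns at most $\int\chi\,dS$ minus $\varepsilon$ times its number of switches. We have $\mathsf E\int\chi\,dN=0$, and each interval spent in mode 1 begins with a switch. Thus $y^0(\varepsilon)\le\mathsf E\,\mathrm{TV}^\varepsilon(N-S)$. The same argument with $1-\chi$ bounds $y^1(\varepsilon)-\mathsf E\xi$. ∎

**Lemma 4.4.** *Let $0<\varepsilon\le\varepsilon'\le2\varepsilon$ and $\Phi(\varepsilon)<\infty$. For every deterministic partition $\pi$ of $[0,T]$,*
$$\mathsf E(M^\varepsilon_T-M^{\varepsilon'}_T)^2\le4\varepsilon\Phi(\varepsilon),\qquad \mathsf E\,\mathsf Q_\pi(V^\varepsilon-V^{\varepsilon'})\le4\varepsilon\Phi(\varepsilon).$$

*Proof.* Write $Z=V^\varepsilon-V^{\varepsilon'}=\mu-k$, with $\mu=M^\varepsilon-M^{\varepsilon'}$ and $k=K^\varepsilon-K^{\varepsilon'}$. Then $|Z|\le\varepsilon$, $Z_T=0$ and $\mathsf E\,\mathrm{Var}(k)\le2\Phi(\varepsilon)$.

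Since $k$ is predictable and of finite variation, $[\mu,k]$ is a local martingale. By integration by parts, so is
$$Z^2-Z_0^2-[\mu]-[k]+2\int Z_-\,dk,$$
where brackets start from zero. Along a localising sequence,
$$\mathsf EZ_0^2+\mathsf E[\mu]_\rho\le\mathsf EZ_\rho^2+4\varepsilon\Phi(\varepsilon).$$
Since $\mu_0=Z_0$ and $\mathsf EZ_\rho^2\to0$, the first bound follows. For the second, take expectations in
$$\mathsf Q_\pi(Z)=-Z_0^2-2\sum_jZ_{t_j}(Z_{t_{j+1}}-Z_{t_j}).\qquad∎$$

### 4.2 Existence, uniqueness and roughness

Put
$$\Theta(\varepsilon)=\int_0^\varepsilon\sqrt{\Phi(\eta)/\eta}\;d\eta .$$

**Theorem 4.5.** *Suppose $\Theta(1)<\infty$. The DRBSDE has exactly one solution $(V,M,K)$ satisfying*
$$\lim_{c\downarrow0}c\,\mathsf E\,\mathrm{TV}^c(K)=0. \tag{4.2}$$
*The process $M$ is a martingale, and for every $\varepsilon>0$,*
$$\|M_T-M^\varepsilon_T\|_2\le4\Theta(\varepsilon),\qquad \tfrac12\Phi(3\varepsilon)\le\mathsf E\,\mathrm{TV}^{3\varepsilon}(K)\le\frac{36\,\Theta(\varepsilon)^2}{\varepsilon}. \tag{4.3}$$
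*Moreover $\mathsf Q_\pi(K)\to\sum_t(\Delta K_t)^2$ in probability along deterministic partitions with vanishing mesh. Thus $V$ is a Dirichlet process in the sense of [7], with jumps allowed.*

*Proof.* *Existence.* Since $\Phi$ is nonincreasing, it is finite on $(0,\infty)$ and
$$\sqrt{x\Phi(x)}\le2\big(\Theta(x)-\Theta(x/2)\big). \tag{4.4}$$
Apply Lemma 4.4 along $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$ and sum using (4.4). This gives $\|M_T^{\varepsilon}-M_T^{\eta}\|_2\le4\Theta(\varepsilon)+4\Theta(\eta)$ for $\eta<\varepsilon$. By Doob's inequality, $M^\varepsilon$ converges uniformly in probability to a martingale $M$ which satisfies the first bound in (4.3).

Set $K=M-V$. Along a subsequence, $K^\varepsilon\to K$ uniformly almost surely. So $K$ is predictable and $K_0=0$.

By (4.1), $V^\varepsilon-(L-\varepsilon)\ge V-L$. Thus $\inf_{[s,t)}(V-L)>0$ implies $K^\varepsilon_t\le K^\varepsilon_s$, and this passes to the limit. The upper barrier is treated in the same way. Hence $(V,M,K)$ is a solution.

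*Estimates.* We have
$$K=K^\varepsilon+(M-M^\varepsilon)-(V-V^\varepsilon). \tag{4.5}$$
Lemma 3.1, Proposition 4.3 and (4.4) give
$$\mathsf E\,\mathrm{TV}^{3\varepsilon}(K)\le\Phi(\varepsilon)+32\,\Theta(\varepsilon)^2/\varepsilon\le36\,\Theta(\varepsilon)^2/\varepsilon .$$
This implies (4.2). The lower bound in (4.3) is Proposition 4.3(2) with $S=V$ and $N=M$.

*Quadratic variation.* Summing the second bound of Lemma 4.4 and using (4.5) gives $\mathsf E\,\mathsf Q_\pi(K-K^\varepsilon)\le64\,\Theta(\varepsilon)^2$ for all $\pi$. By Fatou's lemma, the same bound holds for the expected sum of squared jumps of $K-K^\varepsilon$. Since $K^\varepsilon$ has finite variation, $\mathsf Q_\pi(K^\varepsilon)\to\sum(\Delta K^\varepsilon)^2$. The claim follows from the triangle inequality in $\ell^2$ on letting $\varepsilon\downarrow0$.

*Uniqueness.* Let $(V',M',K')$ be another solution satisfying (4.2). Lemma 4.1 gives $V'=V$. Then $N=M-M'=K-K'$ is a predictable local martingale, hence continuous. It starts at zero and satisfies (4.2).

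Let $n_c$ count the successive moves of size $2c$ that $N$ completes by time $T$. Then $c\,n_c\le\mathrm{TV}^c(N)$. Orthogonality of increments gives $\mathsf EN_T^2\le4c^2(\mathsf En_c+1)$, and the same bound holds at every earlier time. The right side tends to zero with $c$, so $N=0$. ∎

**Theorem 4.6.** *Let $1<p<2$ and $\mathcal I_p=p(p-1)\int_0^\infty\varepsilon^{p-2}\Phi(\varepsilon)\,d\varepsilon$. The following are equivalent.*

1. *$\mathcal I_p<\infty$.*
2. *There are an adapted càdlàg process $S$, with $L\le S\le U$ and $S_T=\xi$, and a martingale $N$ such that $\mathsf E\,\mathsf R_p(N-S)<\infty$.*
3. *The DRBSDE has a solution with $\mathsf E\,\mathsf R_p(K)<\infty$.*

*Such a solution is unique, and*
$$\tfrac12\,\mathcal I_p\le\inf_{S,N}\mathsf E\,\mathsf R_p(N-S)\le\mathsf E\,\mathsf R_p(K)\le\frac{432}{(2-p)^2}\,\mathcal I_p .$$

*Proof.* Under 3, $\sup|K|$ is integrable, so $M$ is a martingale. Then 2 holds with $(S,N)=(V,M)$. Proposition 4.3(2) shows that 2 implies 1 and gives the first inequality.

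Assume 1. Since $p<2$, the Cauchy–Schwarz inequality gives $\Theta(1)<\infty$. Hardy's inequality gives
$$\int_0^\infty\varepsilon^{p-3}\Theta(\varepsilon)^2\,d\varepsilon\le\frac4{(2-p)^2}\int_0^\infty\varepsilon^{p-2}\Phi(\varepsilon)\,d\varepsilon .$$
Substituting $c=3\varepsilon$ in the definition of $\mathsf R_p$ and using (4.3) yields the last inequality.

Finally, $\mathsf E\,\mathsf R_p(K)<\infty$ implies (4.2), because $\mathrm{TV}^c$ is monotone in $c$. Uniqueness therefore follows from Theorem 4.5. ∎

Condition 2 is a Mokobodzki hypothesis of order $p$. The theorem says that, modulo martingales and up to a constant factor, the value is the smoothest process between the barriers, for all $p\in(1,2)$ at once.

There is also a statement for ordinary $p$-variation. Let $1\le q<2$. If $\Phi(\varepsilon)=O(\varepsilon^{1-q})$ at zero, then (4.3) gives $\mathsf v_p(K)<\infty$ almost surely for every $p>q$. Conversely, $\mathsf E\,\mathsf v_q(K)<\infty$ forces $\Phi(\varepsilon)=O(\varepsilon^{1-q})$.

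### 4.3 Sharpness

If $\Phi(\varepsilon)=O\big(\varepsilon^{-1}b(\log\frac1\varepsilon)^2\big)$ at zero and $\int^\infty b<\infty$, then Theorem 4.5 applies. The next result shows that this is the exact threshold.

**Proposition 4.7.** *Let $b:[1,\infty)\to(0,\infty)$ be nonincreasing, with $\inf_xb(2x)/b(x)>0$ and $\int_1^\infty b=\infty$. In a Brownian filtration there are bounded barriers with $\Phi(\varepsilon)=O\big(\varepsilon^{-1}b(\log\frac1\varepsilon)^2\big)$ for which no solution satisfies (4.2).*

*Proof.* Let $B$ be a Brownian motion, and let $B^{(k)}_t$ be the last point of $2^{-k}\mathbb Z$ that it has visited by time $t$. Let $\nu_k$ count the jumps of $B^{(k)}$ in $[0,T]$. Then $\mathsf E\nu_k\le T4^k$, and $4^{-k}\nu_k\to T$ in probability. Set
$$L=U=S=\sum_{k\ge1}b(k)\,(B-B^{(k)}),\qquad \xi=S_T .$$

The terms with $k>n$ sum to at most $\varepsilon_n/2$ in absolute value, where $\varepsilon_n=2^{1-n}b(n)$. Proposition 4.3(2) with $N=\sum_{k\le n}b(k)B$ gives
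$$\Phi(\varepsilon_n)\le2T\sum_{k\le n}b(k)2^k\le C\,b(n)^2/\varepsilon_n .$$
Here we used the doubling condition on $b$. That condition also shows that $\varepsilon_n/\varepsilon_{n+1}$ is bounded and that $\log(1/\varepsilon_n)$ is comparable to $n$. The claimed bound on $\Phi$ follows.

Take increments $\Delta$ between successive jump times of $B^{(n)}$, starting from time zero. At these times $B^{(k)}=B$ for $k\ge n$. For $k<n$, each jump of $B^{(k)}$ coincides with a jump of $B^{(n)}$ of the same sign. Hence
$$\sum\Delta S\,\Delta B=4^{-n}\nu_n\sum_{k<n}b(k)-\sum_{k<n}b(k)2^{-k-n}\nu_k .$$
The last sum has mean at most $b(1)T$. The left side therefore tends to infinity in probability.

Suppose $S=M-K$, with $M$ a local martingale and $K$ satisfying (4.2). By localisation and Cauchy–Schwarz, $\sum\Delta M\,\Delta B$ is bounded in probability. Also
$$\sum|\Delta K\,\Delta B|\le2^{-n}\,\mathrm{TV}^{2^{-n}}(K)+4^{-n}\nu_n$$
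is bounded in probability. This is a contradiction. ∎

For $b(x)=1/x$ this example has $\int_0^\infty\Phi<\infty$. So Theorem 4.6 is false at $p=2$.

**Remark 4.8.** The idea behind Proposition 4.3(1), that the drift of the game's value can be earned by switching, appears in [20] and in Kühn and Molitor [16]. Lemma 4.4 is a version of the square-root stability estimate of Pham and Zhang [21] which [20] uses to vary the horizon. Stochastic sewing [17, 6] gives Doob–Meyer type decompositions from moment bounds on conditional increments over deterministic intervals. The conditions above involve no time scale, and those of Theorem 4.6 are also necessary.

## 5 Dependence on the time horizon and the sum rule

### 5.1 Growth of the profit with the horizon

**Assumption 5.1.** The process $X$ is progressively measurable, stationary and Markov with respect to $(\mathcal F_t)$. Its marginal law is $m$, and its semigroup $(P_t)$ is strongly continuous on $L^2(m)$. The functions $\psi$ and $l\le\gamma\le u$ belong to $L^2(m)$. With $\Psi_t=\int_0^t\psi(X_s)\,ds$, the data
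$$L=\Psi+l(X),\qquad U=\Psi+u(X),\qquad \xi=\Psi_T+\gamma(X_T)$$
satisfy Assumption 3.2 for every $T$.

We write $\Phi_T$ and $y^i_T$ to show the horizon. Norms and inner products of functions refer to $m$. Define
$$Q_tw=P_tw+\int_0^tP_s\psi\,ds,\qquad J(w)=\sup_{t>0}\frac{\|Q_tw-w\|_1}{t},$$
$$C_\varepsilon=\{w\in L^2(m):l-\varepsilon\le w\le u+\varepsilon\},\qquad \varphi(\varepsilon)=\inf_{w\in C_\varepsilon}J(w).$$
The maps $Q_t$ form a semigroup of affine $L^1$-contractions. The sets $C_\varepsilon$ are weakly compact in $L^2(m)$. The function $\varphi$ is convex and nonincreasing.

**Proposition 5.2.** *Under Assumption 5.1, either $\Phi_T(\varepsilon)$ and $\varphi(\varepsilon)$ are both infinite, or*
$$|\Phi_T(\varepsilon)-T\varphi(\varepsilon)|\le\|u-l\|_1+\varepsilon .$$

*Proof.* *Upper bound.* Let $w\in C_\varepsilon$ and $S=\Psi+w(X)$. By right-continuity of the barriers and dominated convergence, it suffices to consider controls that switch on a uniform grid. Take two such controls $\chi^0,\chi^1$, starting in modes 0 and 1, and set $h=\chi^0+\chi^1-1$.

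By (2.1), their total reward minus $\xi$ is at most $\int h\,dS+h_T(\xi-S_T)$. We have $|h|\le1$ and $\mathsf E[S_{t+s}-S_t\mid\mathcal F_t]=(Q_sw-w)(X_t)$. Hence
$$\Phi_T(\varepsilon)\le TJ(w)+\|u-l\|_1+\varepsilon .$$

*Lower bound.* Let $s=T/n$ and run the backward induction
$$v_n=\gamma,\qquad v_k=\big(Q_sv_{k+1}\vee(l-\varepsilon)\big)\wedge(u+\varepsilon).$$
Put $d_k=Q_sv_{k+1}-v_k$. At time $ks$ choose mode 1 if $d_k(X_{ks})>0$ and mode 0 if $d_k(X_{ks})<0$; otherwise keep the current mode. Every switch then occurs at the price $\Psi_{ks}+v_k(X_{ks})$. Applying (2.1) from both initial modes gives $\Phi_T(\varepsilon)\ge\sum_k\|d_k\|_1$.

The average $w_n=n^{-1}\sum_{k<n}v_k$ lies in $C_\varepsilon$, and
$$n(Q_sw_n-w_n)=\sum_{k<n}d_k+P_s(v_0-v_n).$$
Thus, for every multiple $t$ of $s$,
$$\|Q_tw_n-w_n\|_1\le\frac tT\big(\Phi_T(\varepsilon)+\|u-l\|_1+\varepsilon\big).$$
Take a weak limit point of $w_n$ along powers of two. It satisfies this bound whenever $t/T$ is dyadic, and hence for all $t$ by continuity. ∎

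A switch at time zero shows that $|y^1_T-y^0_T|$ is bounded in $T$ whenever these values are finite. The optimal long-run profit rate therefore exists and equals
$$r(\varepsilon):=\lim_{T\to\infty}\frac{y_T^i(\varepsilon)}T=\frac{\varphi(\varepsilon)+\langle\psi,1\rangle}2 . \tag{5.1}$$

### 5.2 The sum rule

Suppose now that $X$ is *reversible*, meaning that each $P_t$ is self-adjoint. Put
$$\mathcal E_t(g,h)=\frac{\langle g-P_tg,h\rangle}t=\frac1{2t}\,\mathsf E\big[(g(X_t)-g(X_0))(h(X_t)-h(X_0))\big]. \tag{5.2}$$
We use the following standard facts [9, §§1.3–1.4]. As $t\downarrow0$, $\mathcal E_t(g,g)$ increases to the Dirichlet form $\mathcal E(g,g)\in[0,\infty]$, which is convex and lower semicontinuous on $L^2(m)$. Its domain is $\mathcal D=\{g:\mathcal E(g,g)<\infty\}$. If $g\in\mathcal D$, then $[g]_c\in\mathcal D$ and $\mathcal E(g-[g]_c,g-[g]_c)\to0$ as $c\to\infty$.

Define
$$H(g)=\mathcal E(g,g)-2\langle\psi,g\rangle,\qquad e(\varepsilon)=\inf_{g\in C_\varepsilon}H(g)\in(-\infty,\infty].$$
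When $e(\varepsilon)<\infty$, weak compactness gives a minimiser $g_\varepsilon$.

**Theorem 5.3 (Sum rule).** *Let $X$ be stationary and reversible with a strongly continuous semigroup, and let $\psi$ and $l\le u$ belong to $L^2(m)$. For $0\le a<b<\infty$,*
$$e(a)=e(b)+2\int_a^b\varphi(\varepsilon)\,d\varepsilon .$$
*Under Assumption 5.1 the integrand is $\lim_{T\to\infty}\Phi_T(\varepsilon)/T$.*

*Proof.* The last assertion is Proposition 5.2. For $g,v\in\mathcal D$ put $\Lambda(g,v)=\mathcal E(g,v)-\langle\psi,v\rangle$. Then
$$H(g+v)=H(g)+2\Lambda(g,v)+\mathcal E(v,v),$$
and minimality gives
$$\Lambda(g_\varepsilon,g-g_\varepsilon)\ge0\qquad\text{for all }g\in C_\varepsilon\cap\mathcal D. \tag{5.3}$$
For $g\in\mathcal D$ we also have
$$J(g)=\sup\{\Lambda(g,v):v\in\mathcal D,\ |v|\le1\}. \tag{5.4}$$
Indeed, $t^{-1}\langle g-Q_tg,v\rangle\to\Lambda(g,v)$ gives one inequality. The identity $\langle g-Q_tg,h\rangle=\int_0^t\Lambda(g,P_sh)\,ds$, for $|h|\le1$, gives the other.

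*Step 1. If $e(\varepsilon)<\infty$ and $\delta>0$, then*
$$2\delta J(g_{\varepsilon+\delta})\le e(\varepsilon)-e(\varepsilon+\delta)\le2\delta J(g_\varepsilon). \tag{5.5}$$

Write $g=g_\varepsilon$ and $g'=g_{\varepsilon+\delta}$. If $v\in\mathcal D$ and $|v|\le1$, then $g-\delta v\in C_{\varepsilon+\delta}$. By (5.3),
$$\delta\Lambda(g',v)\le\Lambda(g',g-g')\le\tfrac12\big(H(g)-H(g')\big).$$
This is the left inequality.

For the right inequality, split $g'-g=d_1+d_2$ with $d_1=[g'-g]_\delta$. Both parts are nondecreasing functions of $g'-g$, so (5.2) gives $\mathcal E(d_1,d_2)\ge0$. Therefore
$$H(g+d_1)+H(g+d_2)=H(g)+H(g')-2\mathcal E(d_1,d_2)\le H(g)+H(g').$$
Where $d_2>0$, the function $g+d_2=g'-\delta$ lies between $g$ and $u+\varepsilon$. Where $d_2<0$, it equals $g'+\delta$ and lies between $l-\varepsilon$ and $g$. So $g+d_2\in C_\varepsilon$, and $H(g+d_2)\ge H(g)$. It follows that
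$$H(g')\ge H(g+d_1)\ge H(g)+2\Lambda(g,d_1)\ge H(g)-2\delta J(g).$$

*Step 2. Let $w\in L^2(m)$ with $J(w)<\infty$, let $g\in\mathcal D$, and let $\eta>0$. Then $\theta=[w-g]_\eta/\eta$ belongs to $\mathcal D$, and $\Lambda(g,\theta)\le J(w)$.*

By (5.2), $\mathcal E_t(w-g,\theta)\ge\eta\,\mathcal E_t(\theta,\theta)$. With $\psi_t=t^{-1}\int_0^tP_s\psi\,ds$, this gives
$$\eta\,\mathcal E_t(\theta,\theta)+\mathcal E_t(g,\theta)-\langle\psi_t,\theta\rangle\le t^{-1}\langle w-Q_tw,\theta\rangle\le J(w).$$
Since $\mathcal E_t(g,\theta)^2\le\mathcal E(g,g)\,\mathcal E_t(\theta,\theta)$, the quantity $\mathcal E_t(\theta,\theta)$ is bounded in $t$. Thus $\theta\in\mathcal D$, and we may let $t\downarrow0$.

*Step 3. If $e(\varepsilon)<\infty$ and $0\le\varepsilon'<\varepsilon$, then*
$$\varphi(\varepsilon)\le J(g_\varepsilon)\le\varphi(\varepsilon'). \tag{5.6}$$
*If also $\varphi(\varepsilon')<\infty$, then $e(\varepsilon')<\infty$.*

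The left inequality is the definition of $\varphi$. Let $w\in C_{\varepsilon'}$ with $J(w)<\infty$, and apply Step 2 with $g=g_\varepsilon$ and $\eta=(\varepsilon-\varepsilon')/2$. Then $\theta=1$ where $g$ is within $\eta$ of $l-\varepsilon$, and $\theta=-1$ where $g$ is within $\eta$ of $u+\varepsilon$.

Consequently $g+\frac\eta2(\theta-v)\in C_\varepsilon$ for every $v\in\mathcal D$ with $|v|\le1$. By (5.3) and Step 2,
$$\Lambda(g,v)\le\Lambda(g,\theta)\le J(w).$$
With (5.4) this proves (5.6). Finally, $g+[w-g]_{2\eta}$ lies in $C_{\varepsilon'}$, and it lies in $\mathcal D$ by Step 2. So $e(\varepsilon')<\infty$.

*Step 4. Integration.*

If $e(b)=\infty$, then $e(a)=\infty$ and there is nothing to prove. Suppose $e(b)<\infty$.

If $e(a)<\infty$, sum the left inequalities of (5.5) and (5.6) over fine partitions of $[a,b]$. Since $\varphi$ is monotone, this gives $2\int_a^b\varphi\le e(a)-e(b)$.

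Conversely, suppose $\int_a^b\varphi<\infty$. By Step 3, $e$ is finite on $(a,b]$. The right inequalities of (5.5) and (5.6) then give
$$e(a')\le e(b)+2\int_{a'}^b\varphi\qquad(a<a'<b).$$
A weak limit point of $g_{a'}$ as $a'\downarrow a$ belongs to $C_a$. By lower semicontinuity, the inequality holds at $a$ as well. ∎

For bounded $l,u$, the theorem says that $\int_0^1\varphi<\infty$ exactly when some function of finite energy lies between them. This is the counterpart of Theorem 4.6 at $p=2$.

**Corollary 5.4 (The one-eighth law).** *Let Assumption 5.1 hold with $X$ reversible, and consider either of the following problems.*

1. *Entry and exit: $l=u=0$ and $\langle\psi,1\rangle=0$. Put $\sigma^2=\lim_{T\to\infty}T^{-1}\mathsf E\Psi_T^2\in[0,\infty]$.*
2. *Trading: $\psi=0$ and $l=u=f\in\mathcal D$. Put $\sigma^2=\lim_{t\downarrow0}t^{-1}\mathsf E(f(X_t)-f(X_0))^2$.*

*Then*
$$\int_0^\infty r(\varepsilon)\,d\varepsilon=\frac{\sigma^2}8,\qquad r(\varepsilon)\le\frac{\sigma^2}{16\,\varepsilon}.$$

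*Proof.* By (5.1) and Theorem 5.3, $\int_0^br=(e(0)-e(b))/4$.

In case 1, $e(0)=0$. The spectral theorem gives $\inf_{\mathcal D}H=-\sigma^2/2$, as in [13]. Truncation shows that $e(b)$ tends to this infimum.

In case 2, $e(0)=\mathcal E(f,f)=\sigma^2/2$ and $0\le e(b)\le\mathcal E(f-[f]_b,f-[f]_b)\to0$.

Finally, $r$ is convex and nonnegative, so $2\varepsilon\,r(\varepsilon)\le\int_0^{2\varepsilon}r\le\sigma^2/8$. ∎

As an illustration, let the price be Brownian motion reflected in $[-a,a]$, so that $\sigma^2=1$. Buying at $-a$ and selling at $a$ takes mean time $8a^2$ per cycle. Hence $r(\varepsilon)\ge(a-\varepsilon)^+/(4a^2)$.

This lower bound already has area $1/8$. The policy is therefore optimal for every $\varepsilon\in(0,a)$. Taking $a=2\varepsilon$ shows that the constant $1/16$ is best possible.

Reversibility is necessary, in the following sense.

**Proposition 5.5.** *Let $X$ be a stationary irreducible Markov chain on a finite set. If the trading problem satisfies $\int_0^\infty r\le\sigma^2/8$ for every function $f$, then $X$ is reversible.*

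*Proof.* Let $\mathcal L$ be the generator, so that $\sigma^2=-2\langle f,\mathcal Lf\rangle$. Fix a nonempty proper subset $A$. Put $\beta(f)=-\langle\mathbf 1_A,\mathcal Lf\rangle$ and $q=\beta(\mathbf 1_A)>0$.

The policy of using mode 1 exactly when $X\notin A$ gains at rate $\beta(f)$ and switches at rate $2q$. Truncating its number of switches shows that $r(\varepsilon)\ge(\beta(f)-2q\varepsilon)^+$. Integrating this for $f$ and for $-f$ gives
$$\beta(f)^2\le-q\langle f,\mathcal Lf\rangle\qquad\text{for all }f .$$
Equality holds at $f=\mathbf 1_A$. Differentiating there in a direction $g$ yields $\langle\mathbf 1_A,\mathcal Lg\rangle=\langle g,\mathcal L\mathbf 1_A\rangle$. Since $A$ and $g$ are arbitrary, $\mathcal L$ is self-adjoint. ∎

**Remark 5.6.** The link between stopping games and energy minimisation goes back to Zabczyk [24]. For the Laplacian with coinciding obstacles, the family $g_\varepsilon$ is closely related to the one-homogeneous gradient flow of Briani, Chambolle, Novaga and Orlandi [3]. Step 1 corresponds to the energy dissipation identity of such flows. Steps 2 and 3 use the truncation method of Brézis and Stampacchia [2]. To our knowledge the identity for switching profits is new.

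## 6 Examples

### 6.1 Additive functionals of zero energy

Let $X$ be the stationary Hunt process of a conservative regular Dirichlet form, with $m$ a probability measure. Functions in $\mathcal D$ are taken quasi-continuous.

For $f\in\mathcal D$, the process $f(X)$ is càdlàg. Its supremum over $[0,1]$ is integrable by the capacitary Chebyshev inequality. Fukushima's decomposition [9, Theorem 5.2.2] states that
$$f(X_t)-f(X_0)=M^f_t+N^f_t .$$
Both terms are additive functionals, linear in $f$. The first is a martingale with $\mathsf E(M^f_t)^2=2t\,\mathcal E(f,f)$. The second is continuous, with $\mathsf E(N^f_t)^2=o(t)$ as $t\downarrow0$.

Let $\varphi_f$ denote $\varphi$ for $\psi=0$ and $l=u=f$. Put $G_k=2^k(2^k-\mathcal L)^{-1}$, where $\mathcal L$ is the generator. Variations are taken over $[0,1]$.

**Theorem 6.1.** *In this setting, let $f\in\mathcal D$ and $1<p<2$. Then*
$$\mathsf E\,\mathsf R_p(N^f)<\infty\iff\int_0^1\varepsilon^{p-2}\varphi_f(\varepsilon)\,d\varepsilon<\infty .$$
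*Both conditions hold, and so $N^f$ has finite $p$-variation, whenever*
$$\sum_{k\ge0}2^k\|f-G_kf\|_p^p<\infty. \tag{6.1}$$

*Proof.* *Necessity.* Propositions 4.3(2) and 5.2 give $\varphi_f(\varepsilon)\le2\,\mathsf E\,\mathrm{TV}^\varepsilon(N^f)+\varepsilon$.

*Sufficiency.* We first show that $\mathsf E\,\mathrm{Var}(N^g)\le J(g)$ for $g\in\mathcal D$. Let $t$ be dyadic and $s=2^{-n}$, with $n$ large. The difference
$$N^g_t-\sum_{k<t/s}(P_sg-g)(X_{ks})$$
is a sum of martingale differences, of total variance at most $(t/s)\,\mathsf E(N^g_s)^2\to0$. The bound follows along dyadic partitions, and then in general by continuity.

Take $g=g_\varepsilon$. By (5.6), $J(g)\le\varphi_f(\varepsilon/2)$. By (5.3) and Theorem 5.3,
$$\mathcal E(f-g,f-g)\le e(0)-e(\varepsilon)=2\int_0^\varepsilon\varphi_f .$$
Up to an additive constant, $N^f=N^g+(f-g)(X)-M^{f-g}$, and $|(f-g)(X)|\le\varepsilon$. Lemma 3.1 gives
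$$\mathsf E\,\mathrm{TV}^{3\varepsilon}(N^f)\le\varphi_f(\varepsilon/2)+\frac8\varepsilon\int_0^\varepsilon\varphi_f\le\frac{10}\varepsilon\int_0^\varepsilon\varphi_f .$$
By Fubini's theorem, $\mathsf E\,\mathsf R_p(N^f)\le C_p\int_0^\infty\varepsilon^{p-2}\varphi_f(\varepsilon)\,d\varepsilon$. The part with $\varepsilon>1$ is finite because $\int_0^\infty\varphi_f<\infty$.

*Condition (6.1).* The resolvent equation gives $G_{k+1}-G_k=G_k(I-G_{k+1})$. Hence, in $L^2(m)$,
$$f=G_0f+\sum_{k\ge0}G_kF_k,\qquad F_k=f-G_{k+1}f .$$
Put $h_k=F_k\mathbf 1_{\{|F_k|\le\varepsilon\}}$ and $z=\sum_kG_kh_k$. The functional $J$ is subadditive and lower semicontinuous, and $J(G_kh)\le\|\mathcal LG_kh\|_1\le2^{k+1}\|h\|_1$. Therefore
$$J(f-z)\le2\|f\|_1+\sum_k2^{k+1}\|F_k-h_k\|_1 .$$

For $v\in\mathcal D$ we have $\mathcal E(G_kh,v)=2^k\langle h,v-G_kv\rangle$. Since $\sum_k2^k\lambda^2/(2^k+\lambda)^2\le4\lambda$, the spectral theorem gives $\sum_k2^k\|v-G_kv\|_2^2\le4\,\mathcal E(v,v)$. Cauchy–Schwarz, applied to the partial sums of $z$, yields
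$$\mathcal E(z,z)\le4\sum_k2^k\|h_k\|_2^2 .$$

Theorem 5.3 gives $\varphi_z(\varepsilon)\le\mathcal E(z,z)/(2\varepsilon)$. Consequently
$$\varphi_f(\varepsilon)\le J(f-z)+\varphi_z(\varepsilon)\le2\|f\|_1+\sum_k2^{k+1}\int\min\big(|F_k|,F_k^2/\varepsilon\big)\,dm .$$
To conclude, use $\int_0^\infty\varepsilon^{p-2}\min(y,y^2/\varepsilon)\,d\varepsilon=y^p/((p-1)(2-p))$. ∎

For Brownian motion on a $d$-dimensional torus, $G_k$ is convolution with a symmetric probability density $\kappa_k$ on $\mathbb R^d$, and $\sum_k2^k\kappa_k(h)\le C|h|^{-d-2}$. By Jensen's inequality, the sum in (6.1) is at most a constant times
$$\iint\frac{|f(x+h)-2f(x)+f(x-h)|^p}{|h|^{d+2}}\,dx\,dh. \tag{6.2}$$
This expression defines the Sobolev–Slobodeckij space $W^{2/p,p}$. So in every dimension, $f\in H^1\cap W^{2/p,p}$ implies that $N^f$ has finite $p$-variation, with no loss in the exponent.

### 6.2 Functions of one-dimensional Brownian motion

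On the line the Sobolev condition is also necessary, with no integrability assumption on the decomposition.

**Theorem 6.2.** *Let $B$ be a standard one-dimensional Brownian motion in its own filtration. Let $f$ be continuous and let $1<p<2$. The following are equivalent.*

1. *$f(B)=M+A$, where $M$ is a local martingale and $\mathsf R_p(A|_{[0,t]})<\infty$ almost surely for every $t$.*
2. *$f\in W^{2/p,p}_{\rm loc}(\mathbb R)$.*

*Proof.* *2 implies 1.* The Sobolev embedding gives $f\in H^1_{\rm loc}$. Put $M=f(0)+\int f'(B)\,dB$ and $A=f(B)-M$. By localisation we may cut $f$ off smoothly and regard it as a function on a large circle, where $A=N^f$.

Theorem 6.1 and (6.2) give the conclusion on unit time intervals for almost every starting point. Lemma 3.1(1) extends it to all bounded intervals. The strong Markov property at the hitting time of zero gives it for the starting point zero.

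*1 implies 2.* Fix $R>2$, and let $\omega$ be the oscillation of $f$ on $[-R,R]$. Let $\ell^x$ be the local time of $B$ at $x$. The processes $M$ and $A$ are continuous. So there are bounded stopping times $\rho_n\uparrow\infty$ up to which $M$ and $\mathsf R_p(A)$ are bounded.

The functions $x\mapsto\mathsf E\ell^x_{\rho_n}=\mathsf E|B_{\rho_n}-x|-|x|$ are continuous and increase to infinity. By compactness, some $\rho=\rho_n$ satisfies $\mathsf E\ell_\rho^x\ge1$ for all $|x|\le R$.

For an interval $I=[x-h,x+h]\subset[-R,R]$ put
$$h_I=h,\qquad a_I=a(x,h)=\tfrac12\big(f(x+h)+f(x-h)\big)-f(x).$$
An *$I$-trip* starts at the first visit to $x$ after the preceding $I$-trip, and ends when $B$ reaches an endpoint of $I$. Let $n_I$ count the $I$-trips that start before $\rho$. It is integrable because $\rho$ is bounded.

Conditionally on the past, a trip changes $f(B)$ by $a_I$ on average and increases $\ell^x$ by $h_I$ on average. The local time $\ell^x$ grows only during trips. Hence $\mathsf En_I\ge1/h_I$.

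Take finitely many intervals with disjoint interiors and $|a_I|>2c$. Their trips do not overlap in time, and at most one is unfinished at $\rho$. Multiply the increment of $f(B)$ over each trip by the sign of $a_I$, sum, and take expectations. The martingale contributes nothing up to $\rho$, so
$$\sum_I|a_I|\,\mathsf En_I\le\mathsf E\,\mathrm{TV}^c(A|_{[0,\rho]})+c\sum_I\mathsf En_I+\omega .$$
Therefore $c\sum_I1/h_I\le\mathsf E\,\mathrm{TV}^c(A|_{[0,\rho]})+\omega$.

Now let $I$ range over the dyadic subintervals of a fixed interval $I_0\subset[-R,R]$. In any finite family of these, the minimal members have disjoint interiors. A minimal member $I$ and all its ancestors together contribute at most $2/h_I$ to $\sum1/h$. Thus
$$\sum_{I:\,|a_I|>2c}\frac1{h_I}\le\frac2c\Big(\mathsf E\,\mathrm{TV}^c(A|_{[0,\rho]})+\omega\Big).$$
Multiply by $c^{p-1}$ and integrate over $0<c<\omega$. This gives $\sum_I|a_I|^p/h_I\le C$, with $C$ independent of $I_0$.

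Take $I_0=[y-s,y+s]$ with $\frac12<s\le1$, and integrate over $|y|\le R-1$. Generation $k$ contains $2^k$ intervals of half-length $s2^{-k}$. Hence
$$\sum_{k\ge0}(s2^{-k})^{-2}\int_{|x|\le R-2}|a(x,s2^{-k})|^p\,dx\le C'.$$
Integrating against $ds/s$ gives
$$\int_0^1\int_{|x|\le R-2}|a(x,h)|^p\,h^{-3}\,dx\,dh<\infty .$$
As $R$ is arbitrary, this is the local form of (6.2). ∎

**Remark 6.3.** The endpoint $p=1$ is the theorem that $f(B)$ is a semimartingale exactly when $f$ is a difference of convex functions [4].

By Lemma 3.1(2), Theorem 6.2 also determines the index of ordinary variation. For $f\in H^1_{\rm loc}$, the infimum of those $p\in(1,2)$ for which the zero-energy part has locally finite $p$-variation equals the infimum of those for which $f\in W^{2/p,p}_{\rm loc}$. For $f(x)=|x|^\alpha$ with $\frac12<\alpha<1$, the index is $1/\alpha$. Functionals of this special type are fractional derivatives of local time, and their variation was studied by Bertoin [1].

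## 7 Conclusion

The switching problem continues to describe a Dynkin game after its own value has become infinite. Under Assumption 3.2, the profit curve gives an integral test for solvability of the DRBSDE with zero driver. For $1<p<2$ its moments measure the roughness of the reflecting process up to constants. For stationary reversible Markov models with square-integrable data, areas under the long-run curve are given exactly by Dirichlet energies.

Two limits should be noted. The test in Theorem 4.5 is sharp as a growth condition, but we do not claim that it is necessary for each individual game. The exact criteria concern rainflow $p$-variation; for ordinary $p$-variation they identify the critical exponent but do not always decide finiteness at that exponent.
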